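# A short proof that robust VaR and CVaR optimization coincide under joint ellipsoidal ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** Lotfi and Zenios showed that robust optimization of VaR (value at risk) and of CVaR (conditional value at risk), with a linear loss and a minimum expected return constraint, lead to the same second order cone program. In their setting the return distribution is arbitrary, except that its mean and positive definite covariance matrix lie in a joint ellipsoid. We give a short, self-contained proof of this theorem. A change of coordinates reduces the ambiguity set to an ellipse of scalar means and variances. A tangent to the ellipse then gives one CVaR threshold that works for all admissible distributions at once. The proof uses no conic duality, matrix optimization, or minimax theorem.

**Keywords** Risk management · Data ambiguity · Robust portfolio optimization · Moment inequalities

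## 1 Introduction

VaR and CVaR rank portfolios differently, and only the second is convex. The difference disappears for an investor who knows two moments of the returns and guards against every distribution that matches them. Moments are estimated with error, however, so it matters whether the agreement survives when they too are ambiguous. Lotfi and Zenios (2018, Theorem 2) showed that it does for a joint ellipsoid of means and covariances, and they identified the resulting second order cone program (SOCP).

This paper proves their theorem from first principles, using two observations. First, in suitable coordinates the ellipsoid is defined by a sum of squares, and only two of the squares concern the portfolio loss. Second, a standard bound on the expected excess over a threshold has straight level lines in the mean-variance plane. We choose the threshold so that one of these lines supports the set of admissible moments.

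### 1.1 Review of existing proofs

For fixed moments, El Ghaoui et al. (2003) computed worst-case VaR and Chen et al. (2011) computed worst-case CVaR. Paç and Pınar (2014) added ambiguity in the mean, and Li (2018) treated law invariant coherent risk measures. Nguyen et al. (2021) let the moments vary in a Gelbrich ball. Kang et al. (2019) and Cai et al. (2026) bound the mean and the covariance separately.

The joint ellipsoid comes from Schöttle and Werner (2009), who used it with a mean-standard deviation objective. Lotfi and Zenios import the two fixed-moment formulas and then solve three nested maximizations: over the mean vector, the covariance matrix, and a parameter that divides the radius between them.

One further step is needed. Their CVaR model chooses the threshold before the moments are selected, whereas the fixed-moment formula chooses it afterwards. The passage from their (11) to their (23) exchanges these operations without comment. The exchange is known for convex sets of distributions (Zhu and Fukushima, 2009; Mao et al., 2023, Theorem 1), but the present set need not be convex (Section 4). Our proof covers this step.

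The shortest route we can assemble from the literature replaces the imported formulas by the projection property of Popescu (2007) and two scalar bounds. Table 1 compares it with ours.

| Task | Route from the literature | This paper |
|---|---|---|
| Pass to one dimension | Projection property for each moment pair | One change of coordinates |
| Find the worst moments | Nested vector and matrix maximizations | Delete terms from a sum of squares, in the same coordinates |
| Evaluate VaR and CVaR | Two separate sharp bounds | One upper bound and one two-point family, linked by Markov's inequality |
| Find a common threshold | An additional minimax argument | Supplied by the same upper bound |

Table 1: Ingredients of the two proofs.

Several of our tools are classical. The excess bound is due to Scarf (1958), and its derivation by Cauchy–Schwarz is that of Gallego and Moon (1993). The two-point distributions are the extremal ones for Cantelli's inequality. Passing from CVaR to a chance constraint by Markov's inequality is standard (Nemirovski and Shapiro, 2006), as is the use of independent noise to lift a scalar distribution to a vector one. Our contribution is to reduce the whole ellipsoid at once and to obtain the threshold from a tangent. No cited result is assumed in the proofs.

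Section 2 states the models. Section 3 solves them and gives an extension. Section 4 examines the role of convexity, and Section 5 concludes. The reduction to one dimension is in the appendix.

## 2 The robust VaR and CVaR models

Fix a confidence level $\alpha\in(0,1)$ and put $k=\sqrt{\alpha/(1-\alpha)}$, so that $1+k^2=1/(1-\alpha)$. For an integrable loss $Z$, the auxiliary function of Rockafellar and Uryasev (2000) is

$$F_\alpha(Z,\gamma)=\gamma+\frac{1}{1-\alpha}\,\mathbb E[Z-\gamma]^+ .$$

We call $\gamma$ the threshold. As usual, $\mathrm{CVaR}_\alpha(Z)=\inf_\gamma F_\alpha(Z,\gamma)$ and $\mathrm{VaR}_\alpha(Z)=\inf\{b:\mathrm{Prob}\{Z\le b\}\ge\alpha\}$.

Let $\xi$ be the returns of $n$ risky assets, $r_f$ the riskless rate, and $e$ the vector of ones. Portfolio $x\in\mathbb R^n$ has loss

$$\ell(x,\xi)=-r_f-(\xi-r_fe)^\top x .$$

**Definition 1 (Joint ambiguity set)** Given $\hat\mu\in\mathbb R^n$, $\hat\Gamma\succ0$, $S>1$ and $\delta\ge0$, let $\mathbb A$ consist of all distributions of $\xi$ whose mean $\bar\mu$ and covariance matrix $\bar\Gamma\succ0$ satisfy

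$$S(\bar\mu-\hat\mu)^\top\hat\Gamma^{-1}(\bar\mu-\hat\mu)+\frac{S-1}{2}\big\|\hat\Gamma^{-\frac12}(\bar\Gamma-\hat\Gamma)\hat\Gamma^{-\frac12}\big\|_{tr}^2\le\delta^2, \tag{1}$$

where $\|A\|_{tr}^2=\sum_{i,j}A_{ij}^2$.

The robust risk measures are

$$\mathrm{RVaR}(x)=\inf\big\{\gamma:\ \mathrm{Prob}_\pi\{\ell(x,\xi)\ge\gamma\}\le1-\alpha\ \text{ for all }\pi\in\mathbb A\big\},$$

$$\mathrm{RCVaR}(x)=\inf_{\gamma\in\mathbb R}\ \sup_{\pi\in\mathbb A}\ F_\alpha(\ell(x,\xi),\gamma).$$

For a target return $d$, the robust VaR and CVaR models minimize these functions subject to

$$(\mathbb E_\pi[\xi]-r_fe)^\top x\ge d-r_f\quad\text{for all }\pi\in\mathbb A. \tag{2}$$

These are models (10) and (11) of Lotfi and Zenios, with the minimization over $\gamma$ performed first.

## 3 Equivalence of the robust models

### 3.1 Derivation of the second order cone program

We begin with a scalar proposition, from which the theorem follows by a change of coordinates.

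**Proposition 1** *Let $K\subset\mathbb R\times(0,\infty)$ be convex, and suppose that $a+k\sqrt v$ attains its maximum $c$ over $(a,v)\in K$. Let $\mathcal Z$ be the class of all random variables with $(\mathbb E Z,\operatorname{Var}Z)\in K$. Then*

$$\min\big\{b:\ \mathrm{Prob}\{Z\ge b\}\le1-\alpha\ \text{ for all }Z\in\mathcal Z\big\}\;=\;\min_{\gamma\in\mathbb R}\ \sup_{Z\in\mathcal Z}F_\alpha(Z,\gamma)\;=\;c .$$

**Proof.** Call $b$ *safe* if it belongs to the set on the left. Let $(a_*,\sigma^2)$ be a maximizer, with $\sigma>0$, and put

$$t=\frac{\sigma}{2k},\qquad \gamma_*=c-\frac{t}{1-\alpha}.$$

*(i) $F_\alpha(Z,\gamma_*)\le c$ for every $Z\in\mathcal Z$.* The gradient of $a+k\sqrt v$ at the maximizer is $(1,1/(4t))$. Since $K$ is convex, the first order condition gives, for all $(a,v)\in K$,

$$a+\frac{v}{4t}\ \le\ a_*+\frac{\sigma^2}{4t}\ =\ c-k^2t\ =\ \gamma_*+t .$$

Thus $y=\mathbb EZ-\gamma_*$ and $v=\operatorname{Var}Z$ satisfy $v\le4t(t-y)$, and in particular $y<t$. By Cauchy–Schwarz,

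$$2\,\mathbb E[Z-\gamma_*]^+=y+\mathbb E|Z-\gamma_*|\le y+\sqrt{y^2+v}\le y+\sqrt{(2t-y)^2}=2t . \tag{3}$$

Hence $F_\alpha(Z,\gamma_*)\le\gamma_*+t/(1-\alpha)=c$.

*(ii) If $\gamma<b$ and $F_\alpha(Z,\gamma)\le b$, then $\mathrm{Prob}\{Z\ge b\}\le1-\alpha$.* This is Markov's inequality:

$$\mathrm{Prob}\{Z\ge b\}\le\frac{\mathbb E[Z-\gamma]^+}{b-\gamma}\le1-\alpha .$$

*(iii) Every safe $b$ is at least $c$.* For $p\in(1-\alpha,1)$ let

$$Z_p=\begin{cases}a_*+\sigma\sqrt{(1-p)/p}&\text{with probability }p,\\ a_*-\sigma\sqrt{p/(1-p)}&\text{with probability }1-p.\end{cases}$$

This variable has mean $a_*$ and variance $\sigma^2$, so it lies in $\mathcal Z$. Since $p>1-\alpha$, a safe $b$ exceeds its upper value. Letting $p\downarrow1-\alpha$ gives $b\ge a_*+k\sigma=c$.

By (i) and (ii), $c$ is safe, and by (iii) it is the least safe number. Suppose that $\sup_ZF_\alpha(Z,\gamma)<b<c$ for some $\gamma$ and $b$. Then $\gamma<b$, because $F_\alpha(Z,\gamma)\ge\gamma$. So $b$ is safe by (ii), contradicting (iii). Together with (i), this shows that the second minimum is also $c$. ∎

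**Theorem 1 (Lotfi and Zenios, 2018, Theorem 2)** *Let $\alpha\in(0,1)$, let $\mathbb A$ be as in Definition 1, and put*

$$f(\kappa)=\delta\sqrt{\frac\kappa S}+\sqrt{\frac{\alpha}{1-\alpha}}\sqrt{1+\delta\sqrt{\frac{2(1-\kappa)}{S-1}}}\,.$$

*The robust VaR and CVaR models both have the same feasible portfolios, and the same objective value at every portfolio, as the SOCP*

$$\begin{aligned}\min_{x\in\mathbb R^n}\quad&-r_f-(\hat\mu-r_fe)^\top x+\Big(\max_{\kappa\in[0,1]}f(\kappa)\Big)\|\hat\Gamma^{\frac12}x\|\\ \text{s.t.}\quad&(\hat\mu-r_fe)^\top x-\frac{\delta}{\sqrt S}\|\hat\Gamma^{\frac12}x\|\ge d-r_f .\end{aligned} \tag{4}$$

**Proof.** See Appendix A.1.

**Remark 1** The theorem holds portfolio by portfolio, so budget or short-selling constraints can be added to all three models. For $x\ne0$ both infima over $\gamma$ are attained. For $x=0$ the infimum defining RVaR is not attained, because the event in the chance constraint includes equality.

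**Remark 2** In Proposition 1 we also have $\sup_Z\mathrm{VaR}_\alpha(Z)=\sup_Z\mathrm{CVaR}_\alpha(Z)=c$. Indeed, (ii) and (i) give $\mathrm{VaR}_\alpha(Z)\le\mathrm{CVaR}_\alpha(Z)\le c$. Moreover, $\mathrm{VaR}_\alpha(Z_p)$ is the upper value of $Z_p$, which tends to $c$. The proof of Theorem 1 therefore applies equally when robust risk is defined as the supremum of the ordinary risk measure over $\mathbb A$.

### 3.2 Extension to other convex ambiguity sets

Proposition 1 does not require $K$ to be an ellipse. It therefore also covers polytopes and boxes of moments, provided all their covariance matrices are positive definite.

**Corollary 1** *Let $U$ be a nonempty compact convex set of pairs $(\bar\mu,\bar\Gamma)$, all with $\bar\Gamma\succ0$. Replace $\mathbb A$ by the set of all distributions with moments in $U$. Then, for every $x$,*

$$\mathrm{RVaR}(x)=\mathrm{RCVaR}(x)=\max_{(\bar\mu,\bar\Gamma)\in U}\Big\{-r_f-(\bar\mu-r_fe)^\top x+k\sqrt{x^\top\bar\Gamma x}\Big\}.$$

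**Proof.** See Appendix A.2.

## 4 The role of convexity

Two examples show why the common threshold needs an argument. Neither is used in the proofs.

### 4.1 The set of distributions need not be convex

Take $n=1$, $\hat\mu=0$ and $\hat\Gamma=1$. The normal distributions with means $\pm\delta/\sqrt S$ and variance $1$ belong to $\mathbb A$. Their equal mixture has mean $0$ and variance $1+\delta^2/S$. It violates (1) whenever $\delta^2>2S^2/(S-1)$.

### 4.2 Convexity of the set of moments cannot be dropped

Take $\alpha=1/2$ and $K=\{(0,4),(1,1)\}$, so that $c=2$. Here $F_\alpha(Z,\gamma)=\mathbb EZ+\mathbb E|Z-\gamma|$. For given $(a,v)$, the Cauchy–Schwarz bound on the last term is attained by the variable with mean $a$ supported on $\gamma\pm\sqrt{(a-\gamma)^2+v}$. Hence

$$\sup_{Z\in\mathcal Z}F_\alpha(Z,\gamma)=\max\Big\{\sqrt{\gamma^2+4},\ 1+\sqrt{(1-\gamma)^2+1}\Big\}.$$

Both terms are at least $2$. The first equals $2$ only at $\gamma=0$, and the second only at $\gamma=1$. The minimum over $\gamma$ thus exceeds $c$, although each moment pair alone gives exactly $c$.

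## 5 Conclusions

For linear losses and positive definite covariance matrices, the equivalence of robust VaR and CVaR optimization under joint ellipsoidal ambiguity rests on three elementary facts:

1. The standardized portfolio loss ranges over exactly the distributions with positive variance whose mean and variance lie in a fixed ellipse.
2. A tangent at the worst point of the ellipse gives a threshold that is valid for all these distributions.
3. Markov's inequality and a two-point family show that the resulting bound is exact for both risk measures.

Only the first fact uses the shape of the ambiguity set, which is why the equivalence extends to compact convex sets of moments.

## References

J. Cai, T. Mao, and Z. Song. Conditional value-at-risk under reward-penalty mechanism with applications to robust portfolio management. arXiv:2610.09246, 2026.

L. Chen, S. He, and S. Zhang. Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research*, 59(4):847–865, 2011.

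L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, 51(4):543–556, 2003.

G. Gallego and I. Moon. The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, 44(8):825–834, 1993.

Z. Kang, X. Li, Z. Li, and S. Zhu. Data-driven robust mean-CVaR portfolio selection under distribution ambiguity. *Quantitative Finance*, 19(1):105–121, 2019.

J. Y.-M. Li. Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research*, 66(6):1533–1541, 2018.

S. Lotfi and S. A. Zenios. Robust VaR and CVaR optimization under joint ambiguity in distributions, means, and covariances. *European Journal of Operational Research*, 269(2):556–576, 2018. Numbering follows Wharton Working Paper 16–03, January 2018 revision.

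T. Mao, R. Wang, and Q. Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370, version of November 2023.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.

V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn. Mean-covariance robust risk measurement. arXiv:2112.09959, 2021.

A. B. Paç and M. Ç. Pınar. Robust portfolio choice with CVaR and VaR under distribution and mean return ambiguity. *TOP*, 22(3):875–891, 2014.

I. Popescu. Robust mean-covariance solutions for stochastic optimization. *Operations Research*, 55(1):98–112, 2007.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–41, 2000.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.

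K. Schöttle and R. Werner. Robustness properties of mean-variance portfolios. *Optimization*, 58(6):641–663, 2009.

S. Zhu and M. Fukushima. Worst-case conditional value-at-risk with application to robust portfolio management. *Operations Research*, 57(5):1155–1168, 2009.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

If $x=0$, the loss is the constant $-r_f$. Both robust measures then equal $-r_f$, and both return constraints read $0\ge d-r_f$.

Let $x\ne0$, and put $m=-r_f-(\hat\mu-r_fe)^\top x$ and $s=\|\hat\Gamma^{\frac12}x\|>0$. Choose an orthogonal matrix $Q$ with first row $(\hat\Gamma^{\frac12}x)^\top/s$, and make the invertible change of variables

$$\eta=Q\hat\Gamma^{-\frac12}(\hat\mu-\xi).$$

Then $\ell(x,\xi)=m+s\eta_1$. Both norms in (1) are orthogonally invariant, so membership in $\mathbb A$ means that $\operatorname{Cov}\eta\succ0$ and

$$S\|\mathbb E\eta\|^2+\frac{S-1}{2}\|\operatorname{Cov}\eta-I\|_{tr}^2\le\delta^2. \tag{5}$$

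Keeping only two of the squares in (5) shows that $(\mathbb E\eta_1,\operatorname{Var}\eta_1)$ lies in the convex set

$$K=\Big\{(a,v):\ v>0,\ \ Sa^2+\frac{S-1}{2}(v-1)^2\le\delta^2\Big\}.$$

Conversely, let $Z$ have its mean and variance in $K$. Take $\eta=(Z,N_2,\dots,N_n)$, where the $N_i$ are standard normal and all coordinates are independent. Then $\operatorname{Cov}\eta\succ0$ and the other squares vanish, so (5) holds. Therefore

$$\text{the loss distributions under }\mathbb A\text{ are exactly those of }m+sZ\text{ with }(\mathbb EZ,\operatorname{Var}Z)\in K. \tag{6}$$

Every $(a,v)\in K$ is bounded above, coordinate by coordinate, by a point of the arc

$$\Big(\delta\sqrt{\kappa/S},\ \ 1+\delta\sqrt{2(1-\kappa)/(S-1)}\Big)\in K,\qquad\kappa\in[0,1].$$

To see this, take $\kappa=Sa^2/\delta^2$, or any $\kappa$ if $\delta=0$. Hence

$$\max_K\,(a+k\sqrt v)=\max_{\kappa\in[0,1]}f(\kappa),\qquad\max_K\,a=\frac{\delta}{\sqrt S}.$$

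By (6) and Proposition 1, after substituting $m+s\gamma$ for $\gamma$, both $\mathrm{RVaR}(x)$ and $\mathrm{RCVaR}(x)$ equal $m+s\max_\kappa f(\kappa)$. This is the objective of (4).

Finally, (2) says that the expected loss never exceeds $-d$. By (6) this means $m+s\delta/\sqrt S\le-d$, which is the constraint of (4). ∎

### A.2 Proof of Corollary 1

The case $x=0$ is as above. For $x\ne0$, let $K$ be the image of $U$ under the affine map

$$(\bar\mu,\bar\Gamma)\mapsto\big(-r_f-(\bar\mu-r_fe)^\top x,\ x^\top\bar\Gamma x\big).$$

It is a nonempty compact convex subset of $\mathbb R\times(0,\infty)$. Apply (6) with $\delta=0$, taking each point of $U$ in turn as the center. This shows that the loss distributions are exactly those whose mean and variance lie in $K$. Proposition 1 gives the result. ∎
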